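# Covering semi-monotone and negamodular functions at fractional cost, up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum cost version of covering a set function by edges. We show that every fractional cover of an integer valued negamodular function can be rounded, without increasing its cost, so that no cut falls short of its requirement by more than 10. This applies to all semi-monotone functions, hence to node to area augmentation with arbitrary costs and capacities, and to all symmetric crossing supermodular functions. If the starting graph has no edges, edges may be repeated and all positive requirements are at least $k$, we obtain a $(1+10/k)$-approximation for the node to area problem. We also show that for local edge-connectivity no constant loss can be achieved at the fractional cost.

*Keywords:* Edge-connectivity augmentation; Semi-monotone functions; Negamodular functions; Iterative relaxation

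## 1. Introduction

Our graphs may have parallel edges but no loops. A subset $X$ of the vertex set $V$ is *proper* if $\emptyset\neq X\neq V$, and all our set functions are defined on the proper subsets of $V$. In an edge-connectivity augmentation problem one adds edges to a graph until every cut reaches a prescribed value. When new edges have unit cost and may be placed anywhere, minimax theorems are known for local edge-connectivity [6], for symmetric crossing supermodular functions [1] and for node to area connectivity [10].

The last problem comes with a family $\mathscr W$ of non-empty vertex sets, called *areas*, and asks for $r(W)$ edge-disjoint paths between each area $W$ and each vertex outside $W$. Grappe and Szigeti [7] treated it through semi-monotone functions. A non-negative integer valued function $R$ is *semi-monotone* if every proper set $X$ satisfies $R(X)\leqslant R(Y)$ for all non-empty $Y\subseteq X$, or for all non-empty $Y\subseteq V-X$. For symmetric semi-monotone functions they showed that the problem is NP-complete when the values are 0 and 1, and they proved a minimax theorem when the value 1 does not occur.

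Here we consider the problem with costs. We are given a graph $G$ on $V$, a function $R$, and a set $E$ of candidate edges with costs $c\geqslant0$ and capacities $u:E\to\mathbb Z_+\cup\{\infty\}$. We look for a cheapest integer vector $0\leqslant z\leqslant u$ such that

$$d_G(X)+d_z(X)\geqslant R(X)\quad\text{for all proper }X. \tag{1}$$

As usual, $d_G(X)$ is the number of edges of $G$ leaving $X$, and $d_z(X)$ is the sum of $z_e$ over the edges $e\in E$ leaving $X$. The minimum cost of a real vector satisfying these conditions is called the *fractional cost*.

Jain [11] gave a 2-approximation for skew-supermodular requirements, which include all those above. For node to area requirements in $\{0,1\}$ the ratio $3/2$ is known [4,5]. Much more is known for a constant requirement $k$. Hershkowitz, Klein and Zenklusen [9] found a $(k-10)$-edge-connected subgraph whose cost is at most the fractional cost. They deduced a $(1+10/k)$-approximation when there are no capacities, and proved that $1+\Omega(1/k)$ cannot be avoided unless P = NP. The loss 10 was reduced to 4 by Cohen and Nutov [3]. Kumar and Swamy [13] and Nutov [14] reduced it to 2 for even $k$ and to 3 for odd $k$.

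The arguments of [13,14] extend to symmetric crossing supermodular functions that satisfy a parity condition. They use both uncrossing inequalities, and semi-monotone functions do not in general satisfy both. Kumar and Swamy ask whether additive guarantees exist for more general survivable network design problems.

We show that one of the two inequalities is enough. Two sets $X,Y$ *overlap* if $X\cap Y$, $X-Y$ and $Y-X$ are non-empty. We call a real valued function $p$ *negamodular* if

$$p(X)+p(Y)\leqslant p(X-Y)+p(Y-X)\quad\text{for all overlapping }X,Y. \tag{2}$$

Bernáth and Király [2] used this inequality, for crossing pairs, to study the unit cost node to area problem. A vector $y$ *covers* $p$ if $d_y(X)\geqslant p(X)$ for all proper $X$. Our main result, Theorem 9, says that *if $x\geqslant0$ covers an integer valued negamodular function $p$, then each entry of $x$ can be rounded up or down, without increasing the cost, so that the resulting vector covers $p-10$.* It has the following consequences.

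- For every semi-monotone $R$, every $G$, and all costs and capacities for which a fractional solution exists, (1) can be met up to an additive 10 at no more than the fractional cost. For integer valued symmetric crossing supermodular functions the loss is at most 6, with no parity condition (Theorem 13).
- If there are no capacities, $G$ has no edges and the semi-monotone function $R$ avoids the values $1,\dots,k-1$, then (1) can be met exactly at $1+10/k$ times the fractional cost (Theorem 14). This improves the factor 2 for $k>10$, and by [9] the order $1/k$ is best possible for polynomial algorithms unless P = NP. Thus small values are again the source of the difficulty, as the value 1 is in [7].
- Every non-negatively weighted graph has a single rounding, of no greater cost, that nearly preserves the connectivity to all possible areas at once (Corollary 16).

The first two results are algorithmic when the areas are listed, or when the crossing supermodular function can be evaluated. On the other hand, a constant loss at the fractional cost is impossible for local edge-connectivity, even with three terminals (Theorem 17). So, with respect to the fractional cost, the answer to the question of [13] is positive for node to area requirements and negative in general.

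The proof uses iterative relaxation [11,15], but it never uncrosses tight sets. When a set becomes tight and overlaps no set selected before, we select it, keep its degree fixed, and discard the constraints of all the sets that overlap it. A selected set is released once at most three fractional edges leave it, which causes a small error. A discarded set may overlap many selected sets, and the heart of the proof is Theorem 8, which shows that their errors do not add up.

The counting argument we use is Jain's. The release rule, and the idea of forgetting the sets that overlap a released set, come from [9]. Laminar families are also used to control near minimum cuts in [12], for a different purpose. The new ingredients are the early discarding of constraints and Theorem 8. They replace both the ghost values of [9] and the uncrossing lemmas of [13,14]. For the functions treated in [13,14], the constants obtained there remain better than ours.

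## 2. Negamodular functions

This section shows that negamodular functions include the requirements we are interested in. Two overlapping sets *cross* if their union is not $V$. A function $p$ is *symmetric* if $p(X)=p(V-X)$ for all $X$. It is *crossing supermodular* if $p(X)+p(Y)\leqslant p(X\cap Y)+p(X\cup Y)$ for all crossing $X,Y$. It is *non-increasing* if $Y\subseteq X$ implies $p(Y)\geqslant p(X)$.

**Claim 1.** *The following functions are negamodular.*

(1.1) *Every non-increasing function.*

(1.2) *Every symmetric crossing supermodular function.*

(1.3) *The functions $\alpha p+q$, $p-d_y$ and $p-d_G$, where $p$ is negamodular, $\alpha\geqslant0$ and $q$ are constants, $y\geqslant0$, and $G$ is a graph or a hypergraph.*

**Proof.** (1.1) We have $p(X)\leqslant p(X-Y)$ and $p(Y)\leqslant p(Y-X)$.

(1.2) If $X\cup Y=V$, then $X-Y=V-Y$ and $Y-X=V-X$, so (2) holds with equality. Otherwise $X$ crosses $V-Y$, and the supermodular inequality for this pair is (2), by symmetry.

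(1.3) The functions $-d_y$ and $-d_G$ are symmetric and supermodular, hence negamodular by (1.2). Inequality (2) holds for constants and is preserved by non-negative linear combinations. □

For a semi-monotone function $R$, let $R^\circ(X):=\min\{R(Y):\emptyset\neq Y\subseteq X\}$. This function is non-increasing, and $0\leqslant R^\circ\leqslant R$.

**Claim 2.** *Let $R$ be semi-monotone and let $g$ be symmetric. Then $g\geqslant R$ if and only if $g\geqslant R^\circ$.*

**Proof.** Necessity follows from $R^\circ\leqslant R$. Conversely, semi-monotonicity says that $R(X)\leqslant\max\{R^\circ(X),R^\circ(V-X)\}$, and this is at most $g(X)$. □

Given areas $\mathscr W$ with requirements $r:\mathscr W\to\mathbb Z_+$, let

$$R_{\mathscr W}(X):=\max\{r(W):W\in\mathscr W,\ W\cap X=\emptyset\},$$

where the empty maximum is 0. This function is non-increasing, so it is semi-monotone and $R_{\mathscr W}^\circ=R_{\mathscr W}$. By Menger's theorem, the node to area problem is (1) with $R=R_{\mathscr W}$.

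The symmetric form $R(X)=\max\{R_{\mathscr W}(X),R_{\mathscr W}(V-X)\}$ need not be crossing supermodular. For instance, take $V=\{1,2,3,4\}$ and the areas $\{1,4\},\{2,4\},\{3,4\}$ with requirement $k>0$. Then $R(\{1,2\})=R(\{2,3\})=R(\{2\})=k$, while $R(\{1,2,3\})=0$.

For our algorithms, the values of $p$ are rational numbers whose encoding length has a known polynomial bound. A *cut oracle* for $p$ receives non-negative rational weights $w$ on the pairs of vertices and disjoint non-empty sets $A,B$. It returns a minimizer $X$ of $d_w(X)-p(X)$ subject to $A\subseteq X\subseteq V-B$, together with $p(X)$.

**Claim 3.** *Let $G$ be a graph or a hypergraph. A cut oracle for $R-d_G$ can be implemented in polynomial time if $R=R_{\mathscr W}$ and the areas are listed, or if $R$ is symmetric crossing supermodular and can be evaluated in polynomial time.*

**Proof.** In the first case, add $\emptyset$ to $\mathscr W$ with $r(\emptyset)=0$. For each $W$ disjoint from $A$, minimize $d_w(X)+d_G(X)-r(W)$ over $A\subseteq X\subseteq V-(B\cup W)$. This is a minimum cut computation, and the best of the sets found is a minimizer.

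In the second case, any two sets between $A$ and $V-B$ are nested or cross. So $d_w+d_G-R$ is submodular on these sets, and it can be minimized in polynomial time [8]. □

## 3. Preliminaries

A family of sets is *laminar* if no two of its members overlap. In Sections 3–5, $\mathscr L$ is a laminar family of proper sets that contains all the singletons. Then $|\mathscr L|\leqslant2|V|$. For $T\in\mathscr L\cup\{V\}$ with $|T|\geqslant2$, the *children* of $T$ are the maximal members of $\mathscr L$ strictly contained in $T$. They partition $T$. A proper set is *free* if it overlaps no member of $\mathscr L$. In particular, the members of $\mathscr L$ are free.

**Claim 4.** *The free sets outside $\mathscr L$ are exactly the unions of at least two, but not all, of the children of some $T\in\mathscr L\cup\{V\}$.*

**Proof.** Let $X\notin\mathscr L$ be free, and let $T$ be the smallest set of $\mathscr L\cup\{V\}$ containing $X$. A child of $T$ that meets $X$ neither contains nor overlaps $X$, so it is contained in $X$. Thus $X$ is a union of children, and it is neither a single child nor $T$.

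Conversely, such a union is not in $\mathscr L$, by the maximality of the children. It is free because each member of $\mathscr L$ lies in a child of $T$, contains $T$, or is disjoint from $T$. □

For $F\subseteq E$, let $\delta_F(X)$ be the set of edges of $F$ leaving $X$. The next lemma is the counting argument of Jain [11], and we include its short proof.

**Lemma 5.** *Let $y\in\mathbb R^E$ and suppose that $F:=\{e:y_e\notin\mathbb Z\}$ is non-empty. Let $\mathscr B$ be a laminar family such that $d_y(S)\in\mathbb Z$ and $|\delta_F(S)|\geqslant4$ for all $S\in\mathscr B$. Then the incidence vectors of the sets $\delta_F(S)$, $S\in\mathscr B$, do not span $\mathbb R^F$.*

**Proof.** Otherwise we may assume that they form a basis, so $|\mathscr B|=|F|$. For $S\in\mathscr B$, let $h(S)$ be the sum of the degrees in $(V,F)$ of the vertices of $S$. Let $m(S)$ be the number of members of $\mathscr B$ contained in $S$, including $S$. We prove by induction that $h(S)\geqslant2m(S)+2$.

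Let $C_1,\dots,C_\ell$ be the maximal members of $\mathscr B$ strictly contained in $S$. If $\ell=0$, then $h(S)\geqslant4$. If $\ell\geqslant2$, then $h(S)\geqslant2(m(S)-1)+2\ell\geqslant2m(S)+2$.

If $\ell=1$, then $\delta_F(S)\neq\delta_F(C_1)$ by linear independence. These two sets cannot differ in exactly one edge, because $d_y(S)-d_y(C_1)$ is an integer. Every edge in which they differ has an end in $S-C_1$, so $h(S)\geqslant h(C_1)+2\geqslant2m(S)+2$.

Summing over the maximal members of $\mathscr B$ gives $2|F|\geqslant2|\mathscr B|+2$, a contradiction. □

## 4. Free sets

In this section we show that the free sets control all the other sets. Let $s$ be a function such that $-s$ is negamodular. Then

$$s(X)+s(Y)\geqslant s(X-Y)+s(Y-X)\quad\text{whenever }X-Y\neq\emptyset\neq Y-X, \tag{3}$$

since for disjoint sets the two sides are equal. For a proper set $Z$, let $\mathscr O(Z)$ be the family of the members of $\mathscr L$ that overlap $Z$. Each of them has at least two elements.

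**Claim 6.** *Let $Z$ be a proper set that is not free.*

(6.1) *If $S$ is a minimal member of $\mathscr O(Z)$, then $S\cap Z$ and $S-Z$ are free.*

*Suppose moreover that $\mathscr O(Z)$ is a chain $S_1\subset\dots\subset S_t$. Let $S_0:=\emptyset$ and $B_i:=(S_i-S_{i-1})-Z$ for $1\leqslant i\leqslant t$.*

(6.2) *The set $Z-S_t$ is free, and so is $Z\cup S_t$ unless it equals $V$.*

(6.3) *If $B_i\neq\emptyset$, then $B_i$ and $S_{i-1}\cup B_i$ are free.*

**Proof.** Let $U\in\mathscr L$.

(6.1) If $U$ overlaps $S\cap Z$ or $S-Z$, then $U$ is strictly contained in $S$ by laminarity, and it meets both $Z$ and $V-Z$. Since $Z-U\supseteq Z-S\neq\emptyset$, we get $U\in\mathscr O(Z)$. This contradicts the minimality of $S$.

(6.2) If $U\subseteq S_t$, then $U$ overlaps neither of the two sets. Otherwise $U\notin\mathscr O(Z)$, and there are two cases. If $U\supset S_t$, then $U$ meets both $Z$ and $V-Z$, so $U\supseteq Z$ and $U$ contains both sets. If $U\cap S_t=\emptyset$, then $U$ does not contain $Z$, so $U\subseteq Z$ or $U\cap Z=\emptyset$. Hence $U$ is contained in both sets or disjoint from both.

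(6.3) If $U$ contains $S_i$, is disjoint from $S_i$, or is contained in $S_{i-1}$, then it overlaps neither of the two sets. In the remaining case, $U$ is a subset of $S_i$ that does not belong to the chain. As $Z\not\subseteq U$, we have $U\subseteq Z$ or $U\cap Z=\emptyset$. For $i>1$ the set $S_{i-1}$ meets both $Z$ and $V-Z$, so $U$ does not contain it. By laminarity, $U\subseteq S_i-S_{i-1}$. Therefore $U$ is contained in $B_i$ or disjoint from $S_{i-1}\cup B_i$. □

**Lemma 7.** *Let $S$ and $S'$ be disjoint sets, each of which meets both $Z$ and $V-Z$. Then*

$$2s(Z)\geqslant\big(s(S\cap Z)+s(S-Z)-s(S)\big)+\big(s(S'\cap Z)+s(S'-Z)-s(S')\big).$$

**Proof.** Add the following three instances of (3):

$$\begin{aligned}
s(Z)+s(S)&\geqslant s(Z-S)+s(S-Z),\\
s(Z)+s(S')&\geqslant s(Z-S')+s(S'-Z),\\
s(Z-S)+s(Z-S')&\geqslant s(S'\cap Z)+s(S\cap Z). \qquad\square
\end{aligned}$$

**Theorem 8.** *Let $-s$ be negamodular and let $\beta\geqslant0$. Suppose that $s(X)\geqslant0$ for every free set $X$, and that $s(S)\leqslant\beta$ for every $S\in\mathscr L$ with $|S|\geqslant2$. Then $s(Z)\geqslant-2\beta$ for every proper set $Z$. If $s$ is symmetric, then $s(Z)\geqslant-\beta$.*

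**Proof.** If $Z$ is free, then $s(Z)\geqslant0$. If $\mathscr O(Z)$ is not a chain, then it has two disjoint minimal members, and Lemma 7 with (6.1) gives $s(Z)\geqslant-\beta$. So assume that $\mathscr O(Z)$ is a chain $S_1\subset\dots\subset S_t$, and use the notation of Claim 6.

Note that $B_1\neq\emptyset$. Let $j$ be the largest index with $B_j\neq\emptyset$, and let $P:=S_t-Z=B_1\cup\dots\cup B_j$. By (3) applied to $Z$ and $S_t$, and by (6.2),

$$s(Z)\geqslant s(P)-\beta. \tag{4}$$

If $j=1$, then $P$ is free by (6.3), so $s(Z)\geqslant-\beta$. Suppose that $j\geqslant2$. We bound $s(Z)$ in two ways, by means of the sets

$$P':=P-S_1=B_2\cup\dots\cup B_j\qquad\text{and}\qquad P'':=S_{j-1}-Z=B_1\cup\dots\cup B_{j-1}.$$

First, $S_1-P=S_1\cap Z$ is free by (6.1). So (3), applied to $P$ and $S_1$, gives $s(P)\geqslant s(P')-\beta$. Together with (4), this yields

$$s(Z)\geqslant s(P')-2\beta. \tag{5}$$

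Second, let $Z':=Z-S_{j-1}$. The sets $Z'-S_t=Z-S_t$ and $S_t-Z'=S_{j-1}\cup B_j$ are non-empty, and they are free by (6.2) and (6.3). So (3), applied to $Z'$ and $S_t$, gives $s(Z')\geqslant-\beta$. Applying (3) to $Z$ and $S_{j-1}$, we obtain

$$s(Z)\geqslant s(Z')+s(P'')-\beta\geqslant s(P'')-2\beta. \tag{6}$$

Finally, $P'-P''=B_j$ and $P''-P'=B_1$ are non-empty and free by (6.3). Hence $s(P')+s(P'')\geqslant0$ by (3). Adding (5) and (6) gives $s(Z)\geqslant-2\beta$.

Now let $s$ be symmetric. Only the case of a chain needs a better bound. Suppose first that $Z\cup S_t\neq V$, and apply Lemma 7 to $S_1$ and $S':=V-S_t$. We have $s(S')=s(S_t)\leqslant\beta$. By (6.2), $s(S'\cap Z)=s(Z-S_t)\geqslant0$ and $s(S'-Z)=s(Z\cup S_t)\geqslant0$. With (6.1), this gives $s(Z)\geqslant-\beta$.

Suppose next that $Z\cup S_t=V$. The preceding arguments give $s(Z)=s(V-Z)\geqslant-\beta$, unless $\mathscr O(V-Z)$ is a chain whose largest member $T$ satisfies $(V-Z)\cup T=V$. In that case $T\supseteq Z$, so $T$ meets $S_t$ and $T\cup S_t=V$. By laminarity one of $T$ and $S_t$ equals $V$, which is impossible. □

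## 5. Rounding

A *rounding* of $x\in\mathbb R^E$ is an integer vector $z$ with $\lfloor x_e\rfloor\leqslant z_e\leqslant\lceil x_e\rceil$ for all $e\in E$. We write $cy$ for $\sum_e c_ey_e$.

**Theorem 9.** *Let $p$ be negamodular, let $x\in\mathbb R_+^E$ cover $p$, and let $c\in\mathbb R^E$. Put $\gamma:=2$ if $p$ is integer valued and $\gamma:=3$ otherwise. Then $x$ has a rounding $z$ with the following properties.*

(9.1) *$cz\leqslant cx$.*

(9.2) *$\lfloor d_x(v)\rfloor-2\leqslant d_z(v)\leqslant\lceil d_x(v)\rceil+2$ for every $v\in V$.*

(9.3) *$z$ covers $p-5\gamma$. If $p$ is symmetric, then $z$ covers $p-3\gamma$.*

*If $x$ and $c$ are rational and $p$ has a cut oracle, then $z$ can be found in polynomial time.*

We maintain a vector $y$, a laminar family $\mathscr L$, a *target* $\theta(S)$ for each $S\in\mathscr L$, and a subfamily $\mathscr A\subseteq\mathscr L$ of *active* sets. At the start, $y=x$, both families consist of the singletons, and $\theta(\{v\})=d_x(v)$.

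These data define the polytope $\Pi$ of the vectors $w\in\mathbb R^E$ such that

$$\lfloor x_e\rfloor\leqslant w_e\leqslant\lceil x_e\rceil\ \text{ for all }e,\qquad w_e=y_e\ \text{ whenever }y_e\in\mathbb Z, \tag{7}$$

$$\lfloor\theta(S)\rfloor\leqslant d_w(S)\leqslant\lceil\theta(S)\rceil\quad\text{for all }S\in\mathscr A, \tag{8}$$

$$d_w(X)\geqslant p(X)\quad\text{for all free sets }X\notin\mathscr L. \tag{9}$$

In each iteration we replace $y$ by a vertex of $\Pi$ of minimum cost, and we let $F:=\{e:y_e\notin\mathbb Z\}$. Then we perform the first of the following steps that applies.

*Step 1:* If some free set $X\notin\mathscr L$ satisfies $d_y(X)=p(X)$, add one such set to $\mathscr L$ and to $\mathscr A$, with $\theta(X):=p(X)$.

*Step 2:* If some $S\in\mathscr A$ satisfies $|\delta_F(S)|\leqslant3$, *release* one such set: delete it from $\mathscr A$, but keep it in $\mathscr L$.

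*Step 3:* Stop and return $z:=y$.

**Proof of Theorem 9.** Lemma 10 gives a rounding that satisfies (9.1). Lemma 11 gives (9.2) and (9.3), and Lemma 12 gives the running time. □

**Lemma 10.** *The procedure stops after at most $4|V|+1$ iterations. It returns a rounding $z$ of $x$ with $cz\leqslant cx$, and at that time every member of $\mathscr L$ has been released.*

**Proof.** At the start of every iteration, $\mathscr L$ is laminar and $y\in\Pi$. Indeed, this holds initially because $x$ covers $p$. Step 1 adds a free set, for which $y$ satisfies (8), and it only removes constraints from (9). Step 2 only removes a constraint from (8). Thus $\Pi$ is never empty, and the cost of $y$ never increases. Each set is added at most once and released at most once, which bounds the number of iterations.

Suppose that $F\neq\emptyset$ when Step 3 is reached. Since Step 1 does not apply, no constraint of (9) is tight at $y$. The tight constraints of (7) involve only edges outside $F$. Let $\mathscr B$ be the family of the active sets for which one of the inequalities (8) is tight. As $y$ is a vertex, the incidence vectors of the sets $\delta_F(S)$, $S\in\mathscr B$, span $\mathbb R^F$. Every $S\in\mathscr B$ has $d_y(S)\in\mathbb Z$, and $|\delta_F(S)|\geqslant4$ because Step 2 does not apply. This contradicts Lemma 5.

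Hence $F=\emptyset$, and $z$ is a rounding of $x$ by (7). Since Step 2 does not apply, $\mathscr A$ is empty. □

**Lemma 11.** *The vector $z$ satisfies* (9.2) *and* (9.3).

**Proof.** Let $\mathscr L$ be the final family, let $S\in\mathscr L$, and let $y$ be the current vector when $S$ is released. By (7), the integer entries of $y$ never change afterwards, and each other entry differs from its final value by less than 1. So $|d_z(S)-d_y(S)|<3$. Since $y$ satisfies (8) and $d_z(S)$ is an integer,

$$\lfloor\theta(S)\rfloor-2\leqslant d_z(S)\leqslant\lceil\theta(S)\rceil+2. \tag{10}$$

For the singletons this is (9.2).

Let $s:=d_z-p+\gamma$. By (1.3), $-s$ is negamodular. We have $\theta(S)\geqslant p(S)$ for all $S\in\mathscr L$, with equality if $|S|\geqslant2$. So (10) gives $s(S)\geqslant0$ for all $S\in\mathscr L$, and $s(S)\leqslant2\gamma$ if $|S|\geqslant2$. For the other free sets, $s\geqslant0$ follows from (9).

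Theorem 8 with $\beta=2\gamma$ now gives $s\geqslant-4\gamma$, that is, $d_z\geqslant p-5\gamma$. If $p$ is symmetric, then so is $s$, and we get $s\geqslant-2\gamma$, that is, $d_z\geqslant p-3\gamma$. □

**Lemma 12.** *If $x$ and $c$ are rational and $p$ has a cut oracle, then each iteration takes polynomial time.*

**Proof.** Let $w\geqslant0$. We show how to minimize $d_w-p$ over the free sets outside $\mathscr L$. Let $M$ be an upper bound on $|p|$.

Take $T\in\mathscr L\cup\{V\}$ and three distinct children $C_1,C_2,C_3$ of $T$. Add the weight $2M+w(E)+1$ to every pair of vertices that lies within a child of $T$. Call the oracle with $A=C_1\cup C_2$ and $B=C_3\cup(V-T)$. A set that splits a child has a larger value than $A$, so the answer is a union of children. On such unions the added weights have no effect. By Claim 4, the best answer over all choices of $T,C_1,C_2,C_3$ is the required minimizer.

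This finds the set of Step 1, and it solves the separation problem for $\Pi$, since (7) and (8) can be checked directly. The encoding length of each constraint of $\Pi$ is polynomially bounded, independently of the iteration. Hence the ellipsoid method finds an optimal vertex in polynomial time [8]. □

Since $c$ is arbitrary, Theorem 9 also shows that $x$ is a convex combination of roundings that satisfy (9.2) and (9.3).

## 6. Augmentation

We now return to problem (1). In this section $G$ may be a graph or a hypergraph. The problem may also include integer lower and upper bounds on the degrees $d_z(v)$, which then apply to the fractional solutions as well.

**Theorem 13.** *Let $R$ be semi-monotone, and suppose that problem* (1), *with its capacities and degree bounds, has finite fractional cost $\tau$. Then there is an integer vector $0\leqslant z\leqslant u$ with $cz\leqslant\tau$ that violates each degree bound by at most 2 and satisfies*

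$$d_G(X)+d_z(X)\geqslant R(X)-10\quad\text{for all proper }X.$$

*If instead $R$ is integer valued, symmetric and crossing supermodular, the same holds with 6 in place of 10. In both cases of Claim 3, $z$ can be found in polynomial time.*

**Proof.** Let $x$ be an optimal fractional solution. In the first case, $p:=R^\circ-d_G$ is integer valued and covered by $x$. It is negamodular by (1.1) and (1.3). Theorem 9 gives a rounding $z$ with $cz\leqslant\tau$ and $d_G+d_z+10\geqslant R^\circ$. By Claim 2, $d_G+d_z+10\geqslant R$. As the capacities and the degree bounds are integers, $z\leqslant u$ holds, and (9.2) bounds the violation of the degrees.

In the second case, apply Theorem 9 to $p:=R-d_G$, which is symmetric and negamodular by (1.2) and (1.3).

For the algorithm, the cut oracle of Claim 3 also allows $x$ to be computed by the ellipsoid method. □

Without capacities, the missing units can be bought. In the next two statements there are no capacities and no degree bounds. Let $\tau(R,G)$ be the fractional cost of (1), and write $\tau(R)$ when $G$ has no edges. The fractional costs that appear are assumed to be finite.

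**Theorem 14.** *Let $R$ be semi-monotone. Then* (1) *has an integer solution of cost at most*

$$\tau(R,G)+10\,\tau(\min\{R,1\}).$$

*In particular, if $G$ has no edges and $R$ takes none of the values $1,\dots,k-1$, then there is an integer solution of cost at most $(1+10/k)\,\tau(R)$. If $R=R_{\mathscr W}$ and the areas are listed, such solutions can be found in polynomial time.*

**Proof.** Let $x$ and $x'$ be fractional solutions of cost $\tau(R,G)$ and $\tau(\min\{R,1\})$, respectively. The function $R':=R^\circ+10\min\{R^\circ,1\}$ is integer valued and non-increasing, and $x+10x'$ covers $R'-d_G$. By Theorem 9, there is an integer vector $z\geqslant0$ with $cz\leqslant cx+10cx'$ and $d_G+d_z\geqslant R'-10$.

If $R^\circ(X)\geqslant1$, then $R'(X)-10=R^\circ(X)$. If $R^\circ(X)=0$, there is nothing to satisfy. So $d_G+d_z\geqslant R^\circ$, and Claim 2 gives (1).

Under the additional assumptions, $x/k$ covers $\min\{R,1\}$, so $\tau(\min\{R,1\})\leqslant\tau(R)/k$.

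Finally, if $R=R_{\mathscr W}$, then $R'$ and $\min\{R,1\}$ arise from the same areas with modified requirements, and Claim 3 applies. □

The constant requirement $k$ is the node to area problem in which every singleton is an area. So the hardness result of [9] applies: there is an $\varepsilon>0$ such that, unless P = NP, no polynomial algorithm achieves the ratio $1+\varepsilon/k$ for all $k$.

The real valued case of Theorem 9 gives a similar result for all negamodular functions. It applies in particular to the deficiency $R^\circ-d_G$ of a starting graph.

**Corollary 15.** *Let $k>0$, and let $p$ be a negamodular function with no value strictly between 0 and $k$. Then $p$ has a non-negative integer cover of cost at most $(1+15/k)\,\tau(p)$.*

**Proof.** Let $\alpha:=1+15/k$ and let $x$ be an optimal fractional cover of $p$. Theorem 9, applied to $\alpha p$ and $\alpha x$, gives an integer vector $z\geqslant0$ with $cz\leqslant\alpha\tau(p)$ and $d_z\geqslant\alpha p-15$. If $p(X)\geqslant k$, then $\alpha p(X)-15\geqslant p(X)$. Otherwise $p(X)\leqslant0\leqslant d_z(X)$. □

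The existence statement does not require the areas to be known in advance. For $y\geqslant0$ and a proper set $W$, let $\lambda_y(W):=\min\{d_y(X):\emptyset\neq X\subseteq V-W\}$. This is the least value of a maximum flow from a vertex outside $W$ to $W$, under the capacities $y$.

**Corollary 16.** *For all $x\in\mathbb R_+^E$ and $c\in\mathbb R^E$, there is a rounding $z$ of $x$ such that $cz\leqslant cx$ and*

$$\lambda_z(W)\geqslant\lfloor\lambda_x(W)\rfloor-10\quad\text{for every proper set }W.$$

**Proof.** The function $p(X):=\lfloor\min\{d_x(Y):\emptyset\neq Y\subseteq X\}\rfloor$ is integer valued, non-increasing and covered by $x$. Moreover, $p(X)\geqslant\lfloor\lambda_x(W)\rfloor$ whenever $X\subseteq V-W$. Apply Theorem 9. □

## 7. An obstacle for skew-supermodular functions

A skew-supermodular function satisfies, for each pair of sets, either the inequality in (2) or the supermodular inequality. We show that Theorem 9 does not extend to this class. The construction combines many copies of the usual fractional edge cover of a triangle.

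**Theorem 17.** *For every integer $N\geqslant1$ there is an instance of* (1) *with unit costs, in which $R$ asks for $N$ edge-disjoint paths between any two of three terminals, such that the following holds. The fractional cost is at most $3N/2$, and for every $q\geqslant0$, every integer vector $z\geqslant0$ with $d_G+d_z\geqslant R-q$ has cost at least $2N-3q$. In particular, a solution of at most the fractional cost has loss $q\geqslant N/6$.*

**Proof.** Let $G$ consist of three disjoint stars with centres $t_1,t_2,t_3$, where $t_i$ has the leaves $v_i^1,\dots,v_i^N$. Let $E$ be the union of the $N$ triangles $v_1^hv_2^hv_3^h$. Put $R(X):=N$ if $X$ separates two of the centres, and $R(X):=0$ otherwise.

Let $x_e:=1/2$ for all $e\in E$, so $x$ has cost $3N/2$. Suppose that $t_i\in X$ and $t_j\notin X$. For each $h$, either one of the edges $t_iv_i^h$, $t_jv_j^h$ leaves $X$, or two edges of the $h$-th triangle do. Hence $d_G(X)+d_x(X)\geqslant N$, and $x$ is a fractional solution.

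Given $z$, let $U_i$ be the set of the leaves $v$ of $t_i$ with $d_z(v)=0$. For $X=U_i\cup\{t_i\}$ we have $d_G(X)+d_z(X)=N-|U_i|$, so $|U_i|\leqslant q$. A triangle on which $z$ has total value $m$ has at least $2-m$ vertices in $U_1\cup U_2\cup U_3$. Summing over the triangles gives $z(E)\geqslant2N-3q$. □

The edges of $G$ can be regarded as candidate edges of cost 0 and capacity 1. So this is an ordinary instance of survivable network design.

The same triangles show that the supermodular inequality cannot replace (2). Delete the centres, and let $\kappa(X)$ be the number of the three leaf classes that $X$ meets. Since $\kappa$ is submodular, the function $p(X):=|X|-3N(\kappa(X)-1)$ satisfies the supermodular inequality for all overlapping pairs whose union is proper. It is covered by $x$, because $d_x(X)=|X|$ if $\kappa(X)=1$ and $p(X)\leqslant0$ otherwise. If $z$ covers $p-q$, then again $|U_i|\leqslant q$, so $z(E)\geqslant2N-3q$.

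We do not know the smallest constant that can replace 10 in Theorem 13. We also leave open whether the ratio $1+O(1/k)$ of Theorem 14 can be achieved for local edge-connectivity when there are no starting edges and no capacities, and all positive requirements are at least $k$.
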